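# A Short Analysis of Stochastic Multi-Level Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2022) introduced the SMVR method for minimizing a composition of $K$ smooth stochastic functions without large batches. Their main theorem gives a sample complexity of $\mathcal O(1/\epsilon^3)$. We give a short, self-contained proof of their convergence bound, for the same algorithm, assumptions and parameters. The proof treats the estimators as a forward pass through the layers with additive offsets. One stability estimate for such passes, applied to the true layers and to the sampled layers, replaces the separate recursions of the original analysis. The original bound contains a logarithmic factor that its statement suppresses. We show that this factor is unavoidable for the original learning rates, and that our proof gives $\mathcal O(1/\epsilon^3)$ with no logarithm for a second schedule.

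## 1 Introduction

This paper concerns the problem

$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)=f_K\circ\cdots\circ f_1(\mathbf w),\tag{1}$$

with $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, $d_0=d$ and $d_K=1$. Each layer and its Jacobian are seen only through unbiased samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. The aim is to find an $\epsilon$-stationary point, meaning a random point with $\mathbb E\|\nabla F(\mathbf w)\|\le\epsilon$.

The SMVR method of Jiang et al. (2022) uses one sample per layer in each iteration. Their Theorem 1 gives it the complexity $\mathcal O(1/\epsilon^3)$, which is the optimal order already for one-level problems (Arjevani et al., 2023). The proof uses six supporting lemmas and a long potential computation. Three of the lemmas unroll their own recursions over the levels. This leads to a question:

> *Can the multi-level structure be handled once, by a single estimate?*

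We show that it can. Our contributions are the following.

1. We prove the convergence bound of SMVR from one elementary estimate, used twice. The proof does not need the smoothness of $F$, or separate error recursions for values and Jacobians. Table 1 compares the two arguments.
2. The proof covers a family of learning rates. One member is the original schedule, with the original constants. Another gives $\mathcal O(1/\epsilon^3)$ with no logarithm and no initial batch.
3. We show that our rate for the original schedule is tight, logarithm included. The convergence proof does not use this result.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Jiang et al. (2022) | This paper |
|---|---|---|
| Recursions over the levels | within Lemmas 2, 4 and 7 | once, in Lemma 1 |
| Smoothness of $F$ | Lemma 2 | not needed |
| Descent | Lemma 3 | mean value theorem |
| Error of the gradient estimate | Lemmas 4 and 5 | Lemma 2 |
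| Error and movement of the estimators | Lemma 6 (two parts) and Lemma 7 | Lemma 3 |

## 2 Related Work

We recall the one-level analyses we build on, and then the multi-level literature.

### 2.1 One-Level Variance Reduction

Cutkosky and Orabona (2019) introduce the STORM estimator, which SMVR uses at every level. They also introduce the potential that adds the squared estimation error, divided by the learning rate, to the objective. Our final summation uses their potential.

Their bound contains a logarithm. Levy et al. (2021) remove it for bounded objectives, and Jiang et al. (2024b) remove it with a large initial batch. Jiang et al. (2026c) give a short logarithm-free proof for $K=1$ with neither requirement, using a constant learning rate and a decreasing momentum parameter. Our second schedule lets the momentum parameter decay like $1/t$ down to a floor, a device also used by Chayti and Fakhouri (2026).

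Logarithms are known to be necessary for the last iterate of subgradient methods on convex problems (Harvey et al., 2019; Kornowski and Shamir, 2026). Our lower bound borrows the standard idea of using a fresh coordinate at each step. We are not aware of an earlier logarithmic lower bound for STORM.

### 2.2 Multi-Level Compositional Optimization

Yang et al. (2019) obtain complexities whose exponent grows with $K$. Chen et al. (2021) reach $\mathcal O(1/\epsilon^4)$ by applying a STORM-like correction to the function values. Zhang and Xiao (2021) reach $\mathcal O(1/\epsilon^3)$ with normalized steps and large batches.

The closest work is Jiang et al. (2022). The algorithm, the theorem, and the idea of measuring each estimator against its layer at the *estimated* input are theirs. Our comparisons refer to that paper, as we have not been able to consult its journal extension (Jiang et al., 2025).

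Later work treats other algorithms, including Frank–Wolfe variants (Jiang et al., 2024a; 2026a) and momentum methods with complexity $\mathcal O(1/\epsilon^4)$ (Jiang et al., 2026b). The last of these also proceeds through coupled recursions for the error and the movement at each level.

## 3 The Proposed Analysis

We fix the setting, explain the difficulty and the idea that resolves it, and then state the guarantee. The proofs are in the appendix.

### 3.1 Notations and Assumptions

The norm $\|\cdot\|$ is the Euclidean norm of all entries of a vector, a matrix or a tuple. Jacobians are transposed, so that $\nabla F=\nabla f_1\cdots\nabla f_K$. The assumptions are those of Jiang et al. (2022), imposed for all $i$, $\mathbf x$ and $\mathbf y$.

**Assumption 1.** $\|\nabla f_i(\mathbf x)\|\le L_f$, and $\nabla f_i$ is $L_J$-Lipschitz.

**Assumption 2.** The samples $\xi_t^i$ are independent. The estimates $f_i(\mathbf x;\xi)$ and $\nabla f_i(\mathbf x;\xi)$ are unbiased, with mean squared errors at most $\sigma_f^2$ and $\sigma_J^2$.

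**Assumption 3.**

$$\mathbb E\|f_i(\mathbf x;\xi)-f_i(\mathbf y;\xi)\|^2\le\mathcal L_f^2\|\mathbf x-\mathbf y\|^2,\qquad \mathbb E\|\nabla f_i(\mathbf x;\xi)-\nabla f_i(\mathbf y;\xi)\|^2\le\mathcal L_J^2\|\mathbf x-\mathbf y\|^2.$$

**Assumption 4.** $F(\mathbf w_1)-\inf F\le\Delta_F$.

We write

$$\sigma^2=K(\sigma_f^2+\sigma_J^2),\quad \mathcal L^2=\mathcal L_f^2+\mathcal L_J^2,\quad S(p)=\sum_{j=0}^{K-1}p^j,\quad L_F=L_f^{K-1}L_J\,S(L_f).$$

**The algorithm.** SMVR keeps a value estimator $\mathbf u_t^i$ and a Jacobian estimator $\mathbf v_t^i$ for each layer, with $\mathbf u_t^0=\mathbf w_t$. We pair them as $\mathbf z_t^i=(\mathbf u_t^i,\mathbf v_t^i)$ and put $g_i=(f_i,\nabla f_i)$. Let $\Pi$ project the second component onto the ball of radius $L_f$ and leave the first unchanged. Starting from $\mathbf z_1^i=\Pi[g_i(\mathbf u_1^{i-1};\xi_1^i)]$, the method sets

$$\mathbf v_t=\mathbf v_t^1\cdots\mathbf v_t^K,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf v_t,\qquad \beta_{t+1}=c\,\eta_t^2,$$

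and then, for $i=1,\dots,K$,

$$\mathbf z_{t+1}^i=\Pi\Big[g_i(\mathbf u_{t+1}^{i-1};\xi_{t+1}^i)+(1-\beta_{t+1})\big(\mathbf z_t^i-g_i(\mathbf u_t^{i-1};\xi_{t+1}^i)\big)\Big].\tag{2}$$

It returns $\mathbf w_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

As in the original proof, the ball must contain the true Jacobians. If $L_f$ bounds only their operator norms, one projects onto the operator-norm ball, and our proof is unchanged. The original method does not project at $t=1$. This affects only a constant, as we check at the end of Appendix A.

### 3.2 The Challenge

The levels interact in two ways. First, an error in $\mathbf u_t^i$ shifts the points at which all later Jacobians are evaluated. Second, the noise at level $i+1$ depends on how far $\mathbf u^i$ moves, which in turn depends on the noise at earlier levels.

Both are instances of one phenomenon. Call a sequence $\mathbf x^i=h_i(\mathbf x^{i-1})+\mathbf r^i$ a *pass* through the maps $h_i$ with *offsets* $\mathbf r^i$. Define the residuals

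$$\mathbf e_t^i=\mathbf z_t^i-g_i(\mathbf u_t^{i-1}),\qquad \mathbf e_t=(\mathbf e_t^1,\dots,\mathbf e_t^K).$$

- The estimators $\mathbf u_t^i$ form a pass through the **true** layers, whose offsets are the value components of $\mathbf e_t$. An exact evaluation of $F$ at any point is a pass through the same layers with zero offsets.
- By (2), the estimators $\mathbf u_t^i$ and $\mathbf u_{t+1}^i$ form two passes through the same **sampled** layers $f_i(\cdot;\xi_{t+1}^i)$. The update multiplies every offset by $1-\beta_{t+1}$.

So it suffices to know that a pass is a Lipschitz function of its input and its offsets.

### 3.3 Convergence of SMVR

**Theorem 1.** *Let Assumptions 1–4 hold, and fix any*

$$L\ge\max\big\{1,\ KL_f^{2K-2},\ KL_F^2,\ 4\mathcal L^2S(\mathcal L_f)^2\big\}.\tag{3}$$

*Run SMVR with $c=10L^2$ and deterministic positive learning rates satisfying*

$$\eta_0^{-2}=20L^3,\qquad 0\le\eta_t^{-2}-\eta_{t-1}^{-2}\le1.\tag{4}$$

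*Then*

$$\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla F(\mathbf w_t)\|^2\le30\Delta_F+\frac{5\sigma^2}{L\eta_0}+1125L^4\sigma^2\sum_{t=1}^T\eta_t^3.\tag{5}$$

*In particular:*

*(i) If $\eta_t=(a+t)^{-1/3}$ with $a=(20L^3)^{3/2}$, then $\mathbb E\|\nabla F(\mathbf w_\tau)\|=\mathcal O\big(\sqrt{\ln(T+1)}\,/\,T^{1/3}\big)$.*

*(ii) If $\eta_t=(20L^3+\min\{t,T^{2/3}\})^{-1/2}$, then $\mathbb E\|\nabla F(\mathbf w_\tau)\|=\mathcal O(1/T^{1/3})$, so $T=\mathcal O(1/\epsilon^3)$ iterations suffice.*

**Remark (the original theorem).** Jiang et al. (2022) use schedule (i) with $L$ equal to

$$L_1=\max\big\{1,\ KL_f^{2K-2},\ KL_F^2,\ 2\sigma^2,\ 4K(1+\sigma_f^2)\,\mathcal L^2S(2\mathcal L_f^2)\big\}.$$

Their formula prints $L_f^2+L_J^2$ in place of $\mathcal L^2$, but their proof uses $\mathcal L^2$. Since $S(p)^2\le KS(p^2)\le KS(2p^2)$, the constant $L_1$ satisfies (3).

Part (i) is therefore their result. The factor $\sqrt{\ln(T+1)}$ appears in their proof as well, inside the quantity $\sqrt M$, and is dropped in its last line.

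**Remark (dependence on depth).** If $L_f,\mathcal L_f\le1$, condition (3) allows $L=\mathcal O(K^3)$. The constant $L_1$ grows exponentially in $K$ as soon as $\mathcal L_f>1/\sqrt2$.

## 4 Tightness under the Original Learning Rates

The logarithm in part (i) cannot be removed by a better analysis.

**Theorem 2.** *Fix $a\ge1$ and $1\le c\le a^{2/3}$, and let $\eta_t=(a+t)^{-1/3}$. For every sufficiently large $T$, there is a problem with $K=1$ that satisfies Assumptions 1–4 with all constants equal to $2$, and on which SMVR has*

$$\mathbb E\|\nabla F(\mathbf w_\tau)\|\ge\gamma\,\sqrt{\ln T}\,/\,T^{1/3}.$$

*Here $\gamma>0$ is an absolute constant.*

**Remark.** The original values of $a$ and $c$ are covered. The hard problem depends on $T$, so the theorem concerns guarantees that depend only on the constants in the assumptions. For such guarantees, the complexity $\mathcal O(1/\epsilon^3)$ of the original schedule must be read up to a logarithm, and Theorem 1(i) is its sharp form.

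## 5 Conclusion

We have proved the non-convex guarantee of SMVR by comparing forward passes, first through the true layers and then through the sampled ones. The resulting rate is tight for the original learning rates, and a change of schedule removes its logarithm. The stage-wise and adaptive variants of SMVR are not treated here.

## A Proof of Theorem 1

We begin with the stability estimate and its two applications.

**Lemma 1.** *Let $h_1,\dots,h_K$ be $p$-Lipschitz maps between normed spaces. Any two passes $\mathbf x^i=h_i(\mathbf x^{i-1})+\mathbf r^i$ and $\bar{\mathbf x}^i=h_i(\bar{\mathbf x}^{i-1})+\bar{\mathbf r}^i$ satisfy*

$$\sum_{i=0}^{K-1}\|\mathbf x^i-\bar{\mathbf x}^i\|^2\le S(p)^2\Big(\|\mathbf x^0-\bar{\mathbf x}^0\|^2+\sum_{i=1}^K\|\mathbf r^i-\bar{\mathbf r}^i\|^2\Big).$$

*Proof.* Put $b_0=\|\mathbf x^0-\bar{\mathbf x}^0\|$ and $b_i=\|\mathbf r^i-\bar{\mathbf r}^i\|$. By induction, $\|\mathbf x^i-\bar{\mathbf x}^i\|\le\sum_{j=0}^ip^jb_{i-j}$. As a vector indexed by $i<K$, the right side is a sum of shifted copies of $b$ with weights $1,p,\dots,p^{K-1}$. Its Euclidean norm is therefore at most $S(p)\|b\|$. ∎

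The first application compares $\mathbf v_t$ with the gradient at an arbitrary point. This is why we never need the smoothness of $F$.

**Lemma 2.** *For every $\mathbf y\in\mathbb R^d$,*

$$\|\mathbf v_t-\nabla F(\mathbf y)\|^2\le2L\big(\|\mathbf w_t-\mathbf y\|^2+\|\mathbf e_t\|^2\big).$$

*Proof.* Let $\mathbf y^0=\mathbf y$ and $\mathbf y^i=f_i(\mathbf y^{i-1})$. Both $\mathbf v_t$ and $\nabla F(\mathbf y)$ are products of $K$ factors of norm at most $L_f$. Exchanging one factor at a time gives

$$\|\mathbf v_t-\nabla F(\mathbf y)\|\le L_f^{K-1}\sum_{i=1}^K\Big(\|\mathbf v_t^i-\nabla f_i(\mathbf u_t^{i-1})\|+L_J\|\mathbf u_t^{i-1}-\mathbf y^{i-1}\|\Big).$$

Let $\mathbf e_t^f$ and $\mathbf e_t^J$ be the value and Jacobian parts of $\mathbf e_t$. Apply Cauchy–Schwarz to the $2K$ terms, and then Lemma 1 with $h_i=f_i$:

$$\|\mathbf v_t-\nabla F(\mathbf y)\|^2\le2KL_f^{2K-2}\|\mathbf e_t^J\|^2+2KL_F^2\big(\|\mathbf w_t-\mathbf y\|^2+\|\mathbf e_t^f\|^2\big).$$

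The claim follows from (3). ∎

For the second application, write $E_t=\mathbb E\|\mathbf e_t\|^2$ and $V_t=\mathbb E\|\mathbf v_t\|^2$.

**Lemma 3.** *With $\beta=\beta_{t+1}$,*

$$E_{t+1}\le(1-2\beta)E_t+\tfrac94L\big(\eta_t^2V_t+\beta^2E_t+\beta^2\sigma^2\big).$$

*Proof.* Let $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathbb E_i$ denote expectation given all samples drawn before $\xi_{t+1}^i$. Define

$$\mathbf r^i=\mathbf z_t^i-g_i(\mathbf u_t^{i-1};\xi_{t+1}^i),\qquad \mathbf d^i=g_i(\mathbf u_{t+1}^{i-1};\xi_{t+1}^i)-g_i(\mathbf u_t^{i-1};\xi_{t+1}^i).$$

Symbols without a superscript denote tuples over all levels. Assumption 2 gives $\mathbb E_i\mathbf r^i=\mathbf e_t^i$ and $\|\mathbf r\|_2^2\le E_t+\sigma^2$. Put $R^2=\eta_t^2V_t+\beta^2\|\mathbf r\|_2^2$.

By Assumption 3, the map $X\mapsto f_i(X;\xi_{t+1}^i)$ is $\mathcal L_f$-Lipschitz in $\|\cdot\|_2$ on random vectors determined by the earlier samples. By (2), $\mathbf u_t$ and $\mathbf u_{t+1}$ are passes through these maps. Their offsets are the value parts of $\mathbf r$ and $(1-\beta)\mathbf r$. Hence Assumption 3, Lemma 1 and (3) give

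$$\|\mathbf d\|_2^2\le\mathcal L^2\sum_{i=0}^{K-1}\|\mathbf u_{t+1}^i-\mathbf u_t^i\|_2^2\le\mathcal L^2S(\mathcal L_f)^2R^2\le\tfrac14LR^2.$$

Before projection, the new residual at level $i$ is $\mathbf e_t^i+\boldsymbol\delta^i$, where

$$\boldsymbol\delta^i=(\mathbf d^i-\mathbb E_i\mathbf d^i)-\beta\mathbf r^i.$$

Thus $\mathbb E_i\boldsymbol\delta^i=-\beta\mathbf e_t^i$. Centering does not increase $\|\cdot\|_2$, so $\|\boldsymbol\delta\|_2\le\|\mathbf d\|_2+R\le\frac32\sqrt L\,R$.

The projection is nonexpansive and fixes $g_i(\mathbf u_{t+1}^{i-1})$, so it cannot enlarge the residual. Expanding the square,

$$E_{t+1}\le\|\mathbf e_t+\boldsymbol\delta\|_2^2=(1-2\beta)E_t+\|\boldsymbol\delta\|_2^2\le(1-2\beta)E_t+\tfrac94LR^2.\qquad∎$$

**Proof of Theorem 1.** Condition (4) gives

$$L\eta_t^2\le\tfrac1{20},\qquad \beta_{t+1}=10L^2\eta_t^2\le\tfrac1{2L},\qquad \eta_t^{-1}\le\eta_{t-1}^{-1}+\eta_t.$$

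By the mean value theorem, some $\mathbf y$ between $\mathbf w_t$ and $\mathbf w_{t+1}$ satisfies

$$F(\mathbf w_{t+1})-F(\mathbf w_t)=-\eta_t\langle\nabla F(\mathbf y),\mathbf v_t\rangle\le\tfrac{\eta_t}2\big(\|\mathbf v_t-\nabla F(\mathbf y)\|^2-\|\mathbf v_t\|^2\big).$$

Since $\|\mathbf w_t-\mathbf y\|\le\eta_t\|\mathbf v_t\|$, Lemma 2 yields

$$\mathbb EF(\mathbf w_{t+1})-\mathbb EF(\mathbf w_t)\le\eta_t\big(LE_t-\tfrac9{20}V_t\big).\tag{6}$$

The total coefficient of $E_t$ in Lemma 3 is at most $1-\frac78\beta_{t+1}=1-\frac{35}4L^2\eta_t^2$. Dividing that lemma by $\eta_t$ and using $\frac{35}4L^2-1\ge\frac{15}2L^2$, we get

$$\frac{E_{t+1}}{\eta_t}-\frac{E_t}{\eta_{t-1}}\le\eta_t\big(\tfrac94LV_t-\tfrac{15}2L^2E_t\big)+225L^5\sigma^2\eta_t^3.\tag{7}$$

Add $1/(6L)$ times (7) to (6) and sum over $t$. The left sides telescope and $E_1\le\sigma^2$, so

$$\sum_{t=1}^T\eta_t\big(\tfrac3{40}V_t+\tfrac14LE_t\big)\le\Delta_F+\frac{\sigma^2}{6L\eta_0}+\tfrac{75}2L^4\sigma^2\sum_{t=1}^T\eta_t^3.$$

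Lemma 2 with $\mathbf y=\mathbf w_t$ gives $\mathbb E\|\nabla F(\mathbf w_t)\|^2\le2V_t+4LE_t\le30\big(\frac3{40}V_t+\frac14LE_t\big)$. This proves (5).

Finally, $(\mathbb E\|\nabla F(\mathbf w_\tau)\|)^2$ is at most the right side of (5) divided by $T\eta_T$. Both schedules satisfy (4) and have $T\eta_T=\Omega(T^{2/3})$. For schedule (i), $\sum_t\eta_t^3\le\ln(T+1)$. For schedule (ii), $\sum_t\eta_t^3\le1+\sum_{t\ge1}(20+t)^{-3/2}\le2$. ∎

**Remark (no projection at $t=1$).** If the initial Jacobian estimates are not projected, only Lemma 2 at $t=1$ is affected. Put $C=(L_f+\sigma_J)^{2K}$. Then $\|\nabla F\|^2\le C$, and conditioning level by level gives $V_1\le C$. Hence $\mathbb E\sup_{\mathbf y}\|\mathbf v_1-\nabla F(\mathbf y)\|^2\le4C$. Using this bound at $t=1$ adds $\mathcal O(C)$ to the right side of (5), so (i) and (ii) still hold.

## B Proof of Theorem 2

In our construction, the sample at time $s$ pushes a fresh coordinate up a staircase, where it stays. This stores about $1/s$ in objective value, for a total of order $\ln T$. One further coordinate then spends the stored amount by descending a steeper slope. Throughout, $T$ is sufficiently large in terms of $a$ and $c$.

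**The instance.** Call a number *dyadic* if it is an integer power of $2$. Let $b$ be the dyadic number in $[T^{-1/6},2T^{-1/6})$, and define

$$\varphi(x)=\int_0^{\min\{|x|,b\}}z^2\sin^2(\pi\log_2z)\,dz,\qquad \kappa=\int_0^1z^2\sin^2(\pi\log_2z)\,dz.$$

The function $\varphi$ is even and nondecreasing in $|x|$. Its derivative is $7b$-Lipschitz, satisfies $|\varphi'(x)|\le x^2$, and vanishes at $0$ and at every dyadic number. By scaling, $\varphi(m)=\kappa m^3$ for dyadic $m\le b$.

Set

$$B=\frac{\kappa\ln T}{3\cdot64^3},\qquad \lambda=\frac{\sqrt{B/3}}{T^{1/3}},\qquad t_0=\lceil T/2\rceil,\qquad y_*=T^{-1/3}\sum_{t=1}^{t_0-1}\eta_t.$$

Let $\theta(y)$ equal $T^{-1/3}$ for $y\le y_*$, equal $\lambda$ for $y\ge y_*+1$, and be linear in between. Note that $\lambda\ge T^{-1/3}$. Let $\rho(z)=z$ for $z\ge-1$, and $\rho(z)=e^{z+1}-2$ otherwise. For $\mathbf w=(\mathbf x,y)\in\mathbb R^{T^2}\times\mathbb R$, define

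$$H(\mathbf x)=\sum_k\varphi(x_k),\qquad P=\frac{BH}{B+H},\qquad G(\mathbf w)=P(\mathbf x)-\int_0^y\theta,\qquad F=\rho\circ G.$$

Start at $\mathbf w_1=0$. A sample $\xi=(k,\zeta)$ consists of a uniform index in $\{1,\dots,T^2\}$ and an independent uniform sign. The sampled function is $f_1(\mathbf w;\xi)=F(\mathbf w)-\zeta\sin x_k$.

**The assumptions hold.** Since $H\ge0$ and $\nabla H$ is $7b$-Lipschitz, we have $\|\nabla H\|^2\le14bH$. It follows that $\nabla P=B^2(B+H)^{-2}\nabla H$ has norm at most $\sqrt{14bB}$ and is $35b$-Lipschitz. The function $\theta$ is bounded by $\lambda$ and is $\lambda$-Lipschitz. All these bounds tend to $0$ as $T$ grows.

Moreover, $0<\rho'\le1$ and $\rho'$ is $1$-Lipschitz. So $\|\nabla F\|\le1$ and $\nabla F$ is $1$-Lipschitz. Also $F(\mathbf w_1)=0$ and $F\ge-2$. Assumptions 1–4 therefore hold with all constants equal to $2$.

**The trajectory.** With probability at least $1/2$, the sampled indices $k_1,\dots,k_T$ are distinct. We work on this event. Set $\beta_1=1$, and let $\mathbf 1_k$ be the $k$-th unit vector. We claim that

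$$\mathbf v_t=\nabla F(\mathbf w_t)-\sum_{s\le t}p_{s,t}\,\zeta_s\mathbf 1_{k_s},\qquad p_{s,t}=\beta_s\prod_{r=s+1}^t(1-\beta_r).\tag{8}$$

This follows from (2) by induction on $t$. A coordinate of $\mathbf x$ stays at $0$ until it is sampled, so $\xi_s$ is evaluated only at points with $\cos x_{k_s}=1$. Since $\sum_{s\le t}p_{s,t}=1$, the right side of (8) has norm at most $2$, and the projection is inactive.

**Storing objective value.** Fix $s\in[\sqrt T,T/4]$, and let $X_t$ be $\zeta_s$ times coordinate $k_s$ of $\mathbf x_t$. By (8), $X_s=0$ and, for $t\ge s$,

$$X_{t+1}=X_t-\alpha_t\varphi'(X_t)+\eta_tp_{s,t}\qquad\text{for some }\alpha_t\in[0,\eta_t].$$

The map $X\mapsto X-\alpha_t\varphi'(X)$ is nondecreasing, and it fixes $0$ and every dyadic number. Hence $X_t\ge0$, and $X_t$ never falls below a dyadic number that it has reached.

Let $m$ be the dyadic number in $(\eta_{s-1}/64,\eta_{s-1}/32]$, so that $m\le b$. Let $N=\lfloor1/(2\beta_s)\rfloor$, so that $1/(4\beta_s)\le N\le s$. For $s\le t<s+N$, we have $p_{s,t}\ge\beta_s/2$ and $\eta_t\ge\eta_{s-1}/2$. While $X_t<m$, we also have $\varphi'(X_t)\le m^2\le\beta_s/4$, and therefore

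$$X_{t+1}-X_t\ge\eta_{s-1}\beta_s/8.$$

Since $N\eta_{s-1}\beta_s/8\ge m$, the sequence reaches $m$ by time $2s\le t_0$. Summing over $s$, we obtain for all $t_0\le t\le T$

$$H(\mathbf x_t)\ge\frac\kappa{64^3}\sum_{\sqrt T\le s\le T/4}\frac1{a+s-1}\ge B,\qquad\text{so}\qquad P(\mathbf x_t)\ge\frac B2.\tag{9}$$

**Spending it.** The last coordinate obeys $y_{t+1}=y_t+\eta_t\,\rho'(G(\mathbf w_t))\,\theta(y_t)$. Recall that $0<\rho'\le1$ and $\sum_{t=1}^n\eta_t\le\frac32n^{2/3}$.

For $t\le t_0$, we have $y_t\le y_*$, so $\int_0^{y_t}\theta\le\frac32\cdot2^{-2/3}<1$. For every $t\le T$, we have $\int_0^{y_t}\theta\le\frac32\lambda^2T^{2/3}=B/2$. Together with $P\ge0$ and (9), these bounds show that $G(\mathbf w_t)\ge-1$. Thus $\rho'(G(\mathbf w_t))=1$ for all $t\le T$.

Consequently $y_{t_0}=y_*$. Each later step increases $y_t$ by at least $\eta_TT^{-1/3}$, so $y_t\ge y_*+1$ after $\mathcal O(T^{2/3})$ further steps. Hence $\|\nabla F(\mathbf w_t)\|\ge\theta(y_t)=\lambda$ whenever $3T/4<t\le T$.

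The indices are distinct with probability at least $1/2$. Independently, $\tau>3T/4$ with probability at least $1/4$. Therefore

$$\mathbb E\|\nabla F(\mathbf w_\tau)\|\ge\frac\lambda8=\gamma\,\frac{\sqrt{\ln T}}{T^{1/3}},\qquad \gamma=\frac{\sqrt\kappa}{24\cdot64^{3/2}}.\qquad∎$$
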